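# How Loud Is a Gradient in a Corner? Certifying Constrained Stationarity from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy comparisons can certify that a gradient is small. Can they certify a *constrained* optimum, where the gradient need not be small? We study Bradley–Terry comparisons of an $L$-smooth objective at scale $\beta$ and tolerance $\varepsilon$, in the noise-limited regime $\alpha=\beta\varepsilon^2/L\le1$. The amplitude of the question is of order $\alpha$ on every convex feasible set, but its cost depends strongly on the set. At a point of an $n$-dimensional box with $k$ active constraints, the cost is
$$\Theta\Big(\frac1{\alpha^2}\Big(n+\frac{k^2}{\log^3(k+2)}\Big)\Big).$$
Free coordinates are charged linearly and active ones almost quadratically. The optimal verifier rests on a polynomial that approximates the squared negative part of a number from several readings of it with different adversarial biases. No convex set is much worse than a box: $\widetilde O(n^2(\alpha^{-2}+\log G))$ feasible comparisons suffice when the gradient norm is at most $G\varepsilon$. Without a gradient bound, stationarity at the apex of a cone can be verified with a fixed budget exactly when the cone is polyhedral.

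> *"Before I built a wall I'd ask to know / What I was walling in or walling out."*
> —Robert Frost, *Mending Wall* (1914)

## 1 Introduction

Parameters tuned by preference are usually constrained. Mixture weights are nonnegative, controller gains have limits, and an infeasible design often cannot be shown to a judge. In the Bradley–Terry (BT) model, a judge shown two feasible points $x,y$ returns the bit $1$ with probability
$$\sigma\big(\beta(f(x)-f(y))\big),\qquad \sigma(z)=1/(1+e^{-z}).$$
Anonymous (2027) asks how many such bits certify $\|\nabla f(\bar x)\|\le\varepsilon$ on $\mathbb R^n$. That paper measures a question by its *amplitude*, the uniform distance modulo constants between potentials $\beta f$ with opposite answers. For gradient verification the amplitude is of order $\alpha=\beta\varepsilon^2/L$.

What changes when the optimizer stops against a constraint? The certificate becomes one-sided. At an active bound, a positive partial derivative is a harmless Lagrange multiplier, and a negative one is a violation. Small multipliers can disguise small violations, and large multipliers saturate the judge. *How loud is a gradient in a corner?*

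**One amplitude, different costs.** Constraints change the amplitude by at most a constant factor (Proposition 2.2). Their effect on the cost is much larger.

- *Active coordinates are expensive* (Section 3). With $k$ active box constraints the cost is $\Theta((n+k^2/\log^3(k+2))/\alpha^2)$, with no assumption on the multipliers (Theorem 3.1). At a vertex, the stopping decision costs nearly $n$ times as much as in the interior.
- *A box is nearly the worst case* (Section 4). On every convex set, $\widetilde O(n^2(\alpha^{-2}+\log G))$ feasible comparisons suffice for gradients of norm at most $G\varepsilon$ (Theorem 4.1).
- *Curved cones need a gradient bound* (Section 5). Without one, a fixed budget suffices for polyhedral cones and for no others (Theorem 5.1).

**Relation to prior work.** For $\alpha\le1$, Anonymous (2027) places unconstrained verification between $\alpha^{-2}$ and $n^2\alpha^{-2}$, with a lower bound of order $n\alpha^{-2}$ for nonadaptive verifiers at small $\alpha$. The case $k=0$ of Theorem 3.1 closes that interval as a by-product. Chen et al. (2026) determine the cost of estimating a scaled gradient from noisy comparisons, and Chayti et al. (2026) prove a quadratic dimension lower bound for nonsmooth search. Their lower bounds concern producing a vector, whereas a verifier produces one bit. We know of no earlier bounds for constrained verification.

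The closest statistical results concern testing an orthant in the Gaussian sequence model. Juditsky & Nemirovski (2002) and Blanchard et al. (2018) use moment matching to show that such tests are as hard as estimation, up to logarithms. See Kania et al. (2025) for tolerant tests. Those bounds do not transfer directly, since our verifier adaptively chooses its step lengths and how to mix coordinates. We borrow moment matching from this literature, and the use of unbiased polynomial estimates near a singularity from Lepski et al. (1999) and Cai & Low (2011). The new difficulty is that each step length has its own adversarial bias.

Our probes are simultaneous perturbations (Spall, 1992). Theorem 4.1 relies on the mean-width bound of Bizeul & Klartag (2025), which builds on Milman (2015). Related positioning of Gaussians appears in bandit convex optimization (Fokkema et al., 2024; arXiv:2612.49284).

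**Table 1:** Comparison complexity for $\alpha\le1$, up to constants. All lower bounds allow adaptivity.

| Feasible set | Gradient bound | Lower bound | Upper bound |
|---|---|---|---|
| $\mathbb R^n$ (Anonymous, 2027) | none | $\alpha^{-2}$ | $n^2\alpha^{-2}$ |
| Box, $k\ge2$ active | none | $(n+k^2/\log^3k)\,\alpha^{-2}$ | the same |
| Worst convex set, $n\ge3$ | $G\varepsilon$, $G\ge C\log n$ | $n^2\alpha^{-2}/\log^3n+\log G$ | $\widetilde O(n^2(\alpha^{-2}+\log G))$ |
| Polyhedral cone | none | $\alpha^{-2}$ | finite |
| Any other closed convex cone | none | no fixed budget | — |

## 2 The constrained question

**Notation.** Norms are Euclidean, $u_-=\max\{-u,0\}$, and $c,C$ denote positive absolute constants. The class $\mathcal F(L)$ consists of functions on $\mathbb R^n$ with $L$-Lipschitz gradient. The point to verify is $0$, and $g=\nabla f(0)$. The feasible set $X\ne\{0\}$ is closed, convex and contains $0$. We put $r=\varepsilon/L$ and assume throughout that $\alpha=\beta\varepsilon^2/L\le1$.

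We use the trust-region criticality measure (Conn et al., 2000)
$$\chi(g)=r^{-1}\max\{-\langle g,y\rangle:\ y\in X,\ \|y\|\le r\}.$$
It vanishes exactly at first-order stationary points. Call $X$ a *$k$-corner* if it agrees with $\mathbb R_+^k\times\mathbb R^{n-k}$ within distance $r$ of $0$. Then $\chi$ is the Karush–Kuhn–Tucker (KKT) residual:
$$\chi(g)^2=\sum_{i\le k}(g_i)_-^2+\sum_{i>k}g_i^2 .$$

**Definition 2.1** (Constrained verification). A verifier knows $X,\beta,\varepsilon,L$ and adaptively queries pairs in $X$. For every $f\in\mathcal F(L)$, with probability at least $2/3$, it must accept if $\chi(g)\le\varepsilon$ and reject if $\chi(g)\ge2\varepsilon$. The least fixed budget of a randomized verifier is $T^\star(X)$. Under the additional promise $\|g\|\le G\varepsilon$, it is $T^\star(X,G)$.

The amplitude $a(X)$ is the infimum of $\frac\beta2\operatorname{osc}_X(f-f')$ over accept instances $f$ and reject instances $f'$.

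**Proposition 2.2** (Constraints preserve amplitude). *For every $X$, $\alpha/8\le a(X)\le2\alpha$.*

The two-point amplitude law therefore gives the same bound $\Omega(\alpha^{-2})$ for all feasible sets.

## 3 How loud is a corner

**Theorem 3.1** (The cost of a corner). *For every $0\le k\le n$ and every $k$-corner $X\subset\mathbb R^n$,*
$$\frac c{\alpha^2}\Big(n+\frac{k^2}{\log^3(k+2)}\Big)\le T^\star(X)\le\frac C{\alpha^2}\Big(n+\frac{k^2}{\log^3(k+2)}\Big).$$
*The lower bound holds even if infeasible queries are allowed, $f$ is convex, and $\|g\|\le C\varepsilon\log(k+2)$.*

**Hiding violations among multipliers.** Spread the violation evenly, at size $\tau\asymp\varepsilon/\sqrt k$ per coordinate. Two distributions on $[-d\tau,d\tau]$ can share $d$ moments while their mean squared negative parts differ by a large factor. Smoothness lets the objective switch off a slope $d\tau$ within distance $d\tau/L$. One coordinate then moves a logit by only $O(\alpha d^2/k)$, however long the step.

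The acceptance probability of any adaptive verifier is analytic in each $g_i$. It stays exponentially close to a polynomial of degree $d$ as long as $T(\alpha d^2/k)^2\lesssim d$. Taking $d\asymp\log k$ gives the lower bound (Appendix B).

**Reading one slope at many step lengths.** Long steps give readings with low noise and large bias, and short steps give the reverse. The verifier needs a polynomial of degree about $\log k$, but it cannot afford to evaluate that polynomial on short steps alone. The next lemma places most of the degree on the long steps without inheriting their bias. Write $\Phi^+$ for $\Phi$ with every coefficient replaced by its absolute value.

**Lemma 3.2** (A polynomial for inconsistent readings). *There are absolute constants $c_*\in(0,1/4]$ and $C_*$ with the following property. For every sufficiently large integer $J$, put*
$$D=2^J,\qquad b_j=c_*2^{\,j-\min\{j,J-j\}/2},\qquad R_j=4^{J-j}D\qquad(0\le j\le J).$$
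*There is a real polynomial $\Phi(y_0,\dots,y_J)$, of degree at most $C_*2^j$ in $y_j$, such that:*

*(a) $|\Phi(y)-u_-^2|\le0.02\,u_-^2+102$ whenever $|u|\le c_*D$ and $|y_j-u|\le b_j$ for all $j$;*

*(b) $\Phi^+(R_0,\dots,R_J)\le e^{C_*D}$.*

The coarsest reading may be wrong by a constant fraction of the whole range, yet the additive error stays bounded. Part (b) controls the variance.

**The verifier.** It first removes coordinates with large multipliers, which prevents saturation. A noisy estimate of the whole gradient then accounts for unusually large violations. The remaining residual is estimated on $k^{1/4}$ random coordinates. On so small a sample, interactions between coordinates are negligible, and smoothness bounds the bias of each reading separately. Lemma 3.2 then applies (Appendix C).

**Remark 3.3.** Widening the promise gap does not remove the near-quadratic cost. Even if acceptance is required only at exact KKT points, $\Omega(k^2/(\alpha^2\log^7k))$ comparisons are needed (Appendix B).

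## 4 No feasible set is much worse

A general convex set has no preferred coordinates and may be very thin near $0$. This costs only logarithmic factors.

**Theorem 4.1** (Every convex set). *For every $X\subset\mathbb R^n$ and $G\ge16$,*
$$T^\star(X,G)\le C\,n^2\log^7(n+2)\,\big(\alpha^{-2}+\log G\,\log\log G\big).$$

The verifier keeps a convex body that contains a steepest feasible descent step. It fits a Gaussian inside the body, estimates the gradient in the body's own width norm, and cuts. Each cut halves the range of the linearized objective (Appendix D). By Theorem 3.1, the exponent of $n$ is optimal.

## 5 When multipliers saturate the judge

Theorem 3.1 needs no gradient bound, while Theorem 4.1 does. For cones, the distinction is exact.

**Theorem 5.1** (Polyhedral dichotomy). *Let $X$ be a closed convex cone. Then $T^\star(X)<\infty$ if and only if $X$ is polyhedral. For the circular cone $\{x\in\mathbb R^3:x_3\ge\|(x_1,x_2)\|\}$, $T^\star(X,G)\ge c\log G$ for all large $G$.*

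When the gradient is huge, only pairs whose difference is nearly orthogonal to it reveal a magnitude. A polyhedral cone has finitely many generators, and they can be read one at a time. Any other cone has infinitely many supporting normals in general position, and a finite decision tree is nearly orthogonal to few of them (Appendix E).

## 6 Discussion and conclusion

Comparisons can certify a constrained optimum, at a cost that amplitude does not determine. Small multipliers raise the dimension factor from $n$ to $n^2/\log^3n$ at a vertex of a box. Large multipliers cost nothing more on a box, but they rule out every fixed budget on a non-polyhedral cone.

Our results assume a known scale, fixed confidence and $\alpha\le1$. They count comparisons and not computation, and the constants in Lemma 3.2 are large. We have not determined the sharp logarithms in Theorem 4.1 or Remark 3.3. A formula for the dimension factor of an arbitrary cone also remains open.

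## A Amplitude and the toolkit lemmas

Replacing $f$ by $f(r\,\cdot)/(\varepsilon r)$, we assume from now on that $\varepsilon=L=r=1$ and $\beta=\alpha$. Put $K=X\cap\{\|y\|\le1\}$. Code answers as $\xi=\pm1$, so that a query of logit $z$ has mean $\tanh(z/2)$. Write $[z]_H$ for $z$ clipped to $[-H,H]$.

The *ramp* $\psi_w(s)=\int_0^s(1-|v|/w)_+\,dv$ is $1$-Lipschitz. It has slope $1$ at $0$, oscillation $w$, and a $(1/w)$-Lipschitz derivative.

*Proof of Proposition 2.2.* Let $f,f'$ be accept and reject instances with gradients $g,g'$. Some $y\in K$ has $\langle g-g',y\rangle\ge1$. The slope of $s\mapsto(f-f')(sy)$ is at least $1-2s$, so this function rises by at least $1/4$ on $[0,1/2]$.

For the upper bound, let $y\in K$ have the largest norm, $\varrho$. Take $f=0$ and $f'(x)=-(2/\varrho)\psi_{2/\varrho}(\langle y,x\rangle/\varrho)$. If $\varrho=1$, the oscillation of $f'$ is at most $4$. If $\varrho<1$, then $X$ has diameter at most $2\varrho$, and the same bound holds on $X$. ∎

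**Lemma A.1** (Reading a logit). *Let $0<\eta\le1\le H$. With failure probability at most $\delta$:*

*(a) $C\eta^{-2}\log(2/\delta)$ reads of a pair with logit $z$ estimate $[z]_1$ within $\eta$;*

*(b) for $y\in K$, $CH^2\eta^{-4}\alpha^{-2}\log(2/\delta)$ comparisons estimate $[\langle g,y\rangle]_H$ within $\eta$.*

*Proof.* Part (a) is Hoeffding's inequality, since $[z]_1$ is a Lipschitz function of $\tanh(z/2)$. For (b), query $(ty,0)$ with $t=\eta/H$. Its logit divided by $\alpha t$ is within $\eta/2$ of $\langle g,y\rangle$, and $1/(\alpha t)\ge H$. Apply (a) with accuracy $\alpha t\eta/2$. ∎

Now let $X$ be a $k$-corner, $S\subset[n]$ and $t^2|S|\le1$. An *$(S,t)$-probe* draws independent uniform subsets $A,A'\subset S$ and queries the feasible pair $(t\mathbf 1_A,t\mathbf 1_{A'})$. For $i\in S$ put
$$Z_i=\frac{4\xi}{\alpha t}\,(2\cdot\mathbf 1\{i\in A\}-1),\qquad \rho_i^2=\mathbb E_A\,|\partial_if(t\mathbf 1_{A\setminus i})-g_i|^2 .$$

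**Lemma A.2** (Subset probes).

*(a) $\sum_{i\in S}(t+\rho_i)^2\le6t^2|S|$.*

*(b) $|Z_i|=4/(\alpha t)$, and $\mathbb EZ_iZ_{i'}=0$ for $i\ne i'$.*

*(c) If $|g_i|\le4$ on $S$, then $\mathbb EZ_i=w_ig_i+e_i$, where $0\le1-w_i\le7t^2|S|$ and $|e_i|\le t+\rho_i$.*

*(d) If $S$ is a uniform $s$-subset of $[k]$ and $s\le k/2$, then $\mathbb P_S(\max_i\rho_i>t)\le2s^2/k$.*

*Proof.* (a) Conditioning on $i\notin A$ gives $\rho_i^2\le2\,\mathbb E|\partial_if(t\mathbf 1_A)-g_i|^2$. By smoothness, $\sum\rho_i^2\le2t^2|S|$. Now use the triangle inequality.

(b) Since $\xi^2=1$, the product $Z_iZ_{i'}$ is a multiple of a product of two independent signs.

(c) Let $x=t\mathbf 1_{A\setminus i}+tv\mathbf 1_{\{i\}}$ with $v$ uniform on $[0,1]$, and let $\Delta=\alpha(f(x)-f(t\mathbf 1_{A'}))$. The fundamental theorem of calculus in coordinate $i$ gives
$$\mathbb EZ_i=\mathbb E\big[\operatorname{sech}^2(\Delta/2)\,\partial_if(x)\big].$$
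Take $w_i=\mathbb E\operatorname{sech}^2(\Delta/2)\ge1-\mathbb E\Delta^2/4$. Then $|e_i|\le\mathbb E|\partial_if(x)-g_i|\le t+\rho_i$. The coordinates of $x-t\mathbf 1_{A'}$ are independent, centered and bounded by $t$. Taylor's theorem therefore gives $(\mathbb E\Delta^2)^{1/2}\le4t\sqrt{|S|}+t^2|S|\le5t\sqrt{|S|}$.

(d) Choose $i$ uniformly in $S$. Given $S\setminus i$, it is uniform among $k-s+1$ indices. For $A\subset S\setminus i$, we have $\|\nabla f(t\mathbf 1_A)-g\|^2\le t^2s$. Hence $\mathbb E_S\sum_i\rho_i^2\le2s^2t^2/k$, and Markov's inequality applies. ∎

## B Proof of the corner lower bound

For $g\in[-B,B]^n$ define
$$f_g(x)=\sum_ig_i\psi_{2B}(x_i)+\|x\|^2/4 .$$
This function is convex, lies in $\mathcal F(1)$, and has gradient $g$ at $0$. Every query in $\mathbb R^n\times\mathbb R^n$ has logit $o+\langle g,z\rangle$, where $o$ and $z$ depend only on the query, and $\|z\|_\infty\le2\alpha B$.

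**Step 1 (the linear term).** Take $B=3/\sqrt n$ and $g$ uniform on $\{\pm B\}^n$. Let $P_g$ be the transcript law. The divergence between answers at logits $u,v$ is at most $(u-v)^2/8$, so the chain rule gives
$$\mathbb E_g\,\mathrm{KL}(P_0\|P_g)\le\tfrac18\sum_{t\le T}\mathbb E_{P_0}\mathbb E_g\langle g,z_t\rangle^2\le41\,T\alpha^2/n .$$
With probability at least $1/2$, at least half the coordinates are negative, and then $\chi(g)\ge2$. Some reject instance thus has divergence at most $82T\alpha^2/n$ from the accept instance $f_0$. Pinsker's inequality gives $T\ge cn/\alpha^2$. This proves the lower bound for bounded $k$, so assume that $k$ is large.

**Step 2 (a polynomial inequality).** We claim that there is an absolute $\eta_0>0$ such that, for all $d\ge3$ and all polynomials $p$ of degree at most $d$,
$$|p(x)|\le\eta_0+x_-^2\ \text{ on }[-d,d]\quad\Longrightarrow\quad|p(-1)|\le1/100. \tag{B.1}$$
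Otherwise take counterexamples with $\eta_0\to0$. Let $m\in\{d,d+1\}$ be odd, let $T_m$ be the Chebyshev polynomial, and put $q(x)=p(x)(T_m(x/d)/x)^2$. This polynomial has degree at most $3d$. On $[-d,d]$ we have $|T_m(x/d)/x|\le\min\{4/3,1/|x|\}$, so $|q|\le3$ there. Bernstein's growth inequality gives
$$|q(z)|\le3\big(|z|/d+\sqrt{1+|z|^2/d^2}\big)^{3d}\le3e^{3|z|}\qquad(z\in\mathbb C).$$
The polynomials $q$ tend to $0$ on $[0,1]$, so $q(-1)\to0$ by Vitali's theorem. But $|T_m(1/d)|=\sin(m\arcsin(1/d))\ge\sin1$. Hence $p(-1)\to0$, a contradiction.

**Step 3 (the priors).** By (B.1), Hahn–Banach and Riesz representation, there is a signed measure $\nu$ on $[-d,d]$ with
$$\int p\,d\nu=p(-1)\quad(\deg p\le d),\qquad\int(\eta_0+x_-^2)\,d|\nu|\le1/100 .$$
Put $M=\nu_+(\mathbb R)=1+\nu_-(\mathbb R)\in[1,1/(100\eta_0)]$. The probability measures $\mu_0=\nu_+/M$ and $\mu_1=(\delta_{-1}+\nu_-)/M$ have the same first $d$ moments.

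Take $d=\lceil2\log_2k\rceil$, $\lambda=\sqrt{8M/k}$ and $B=\lambda d$. Draw $g_i/\lambda$ independently from $\mu_0$ or from $\mu_1$ for $i\le k$, and set the other coordinates to $0$. Then $\|g\|\le C\log k$.

Under $\mu_0$, $\mathbb E\chi^2\le0.08$, so $\chi\le1$ with probability at least $0.92$. Under $\mu_1$, at least $k/(2M)$ coordinates equal $-\lambda$ with probability $1-o(1)$, and then $\chi\ge2$. The acceptance probabilities of a verifier under the two priors therefore differ by at least $1/4$.

**Step 4 (acceptance is analytic).** Fix the verifier's seed and all coordinates except $g_i$. The acceptance probability $\pi(g_i)$ is a sum, over accepting leaves of a binary tree, of products of factors $\sigma(\pm(o+g_iz))$. Here $o,z$ are real and $|z|\le2\alpha B$. For $\zeta=x+\mathrm iy$ with $|y|\le1$,
$$|\sigma(\zeta)|+|\sigma(-\zeta)|=\frac{\cosh(x/2)}{|\cosh(\zeta/2)|}\le\frac1{\cos(y/2)}\le e^{y^2/4}.$$
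For complex $|g_i|\le2B$, all logits have imaginary part at most $4\alpha B^2\le1$ in absolute value. Induction on the tree shows that $\pi$ is analytic on this disc and bounded by $\exp(4T\alpha^2B^4)$. By Cauchy's estimates, on $[-B,B]$ it is within $2^{-d}\exp(4T\alpha^2B^4)$ of a polynomial of degree $d$.

**Step 5 (conclusion).** Replace $\mu_0$ by $\mu_1$ one coordinate at a time. The polynomial parts cancel, so
$$1/4\le2k\,2^{-d}\exp(4T\alpha^2B^4).$$
Thus $T\ge\log(k/8)/(4\alpha^2B^4)\ge ck^2/(\alpha^2\log^3k)$. ∎

*Proof of Remark 3.3.* There are probability measures $\mu_0$ on $[0,4d^2]$ and $\mu_1$ on $[0,4d^2]\cup\{-1\}$ with the same first $d$ moments and $\mu_1(\{-1\})\ge1/2$ (Juditsky & Nemirovski, 2002; Blanchard et al., 2018, (6.5)). Use them with $\lambda=4/\sqrt k$ and $B=4d^2\lambda$. Then $\chi=0$ under $\mu_0$, and $\chi\ge2$ with probability $1-o(1)$ under $\mu_1$. Steps 4 and 5 give the bound. ∎

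## C Proof of the corner upper bound

### C.1 Proof of Lemma 3.2

We build an approximate identity whose zeros at scale $2^j$ are supplied by the reading $y_j$. Each factor after the first is flattened near $0$, so that its bias has almost no effect there. The flattening device, multiplication by a truncated reciprocal, comes from maximally flat filters (Herrmann, 1971).

**Step 1 (one block).** Let $0<\eta\le1/4$, let $m\ge1/\eta$ be an integer, and put $q=\lceil\eta m\rceil\le2\eta m$. Define
$$Q_m(x)=\prod_{i=1}^m\Big(1-\frac{x^2}{s_i^2}\Big),\quad s_i=1+\frac im,\qquad v(x)=\int_1^2\log\Big|1-\frac{x^2}{s^2}\Big|\,ds .$$
Expand $1/Q_m=\sum_la_lx^{2l}$, and let $F_{m,\eta}=Q_m\sum_{l\le q}a_lx^{2l}$. The $a_l$ are nonnegative, and
$$\sum_la_l\eta^l\le(1-\eta)^{-m}\le e^{2\eta m}. \tag{C.1}$$
It follows that
$$0\le F_{m,\eta}\le1\ \text{ on }[-1,1],\qquad 1-F_{m,\eta}(x)\le e^{2\eta m}25^{-q}\le e^{-\eta m}\ \text{ for }|x|\le\sqrt\eta/5. \tag{C.2}$$
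Both $Q_m$ and $F_{m,\eta}$ have degree at most $3m$ and absolute coefficient sum at most $e^{Cm}$.

We claim that for either polynomial $P$, and real $x,x'$ with $|x'-x|\le\eta$,
$$\log|P(x')|\le m\Big(v(x)+C\eta^{1/8}\min\{|x|^{3/2},|x|^{1/2}\}\Big). \tag{C.3}$$
By evenness assume $x,x'\ge0$. For $s\in[s_i-1/m,s_i]$, factoring the difference of squares gives
$$\log\Big|1-\frac{x'^2}{s_i^2}\Big|\le\log\Big|1-\frac{x^2}{s^2}\Big|+\log\Big(1+\frac{2\eta}{|s-x|}\Big)+2\eta .$$
Use $\log(1+z)\le\sqrt z$, integrate over $s$, and sum over $i$. This gives $\log|Q_m(x')|\le m(v(x)+C\sqrt\eta)$. By (C.1), the truncated reciprocal is at most $e^{2\eta m}\max\{1,x'^2/\eta\}^q$. Therefore
$$m^{-1}\log|P(x')|-v(x)\le C\sqrt\eta\,\log(2+x).$$
This proves (C.3) for $x>1/2$. For $x\le1/2$ the left side is also at most $x^2$, because $|P(x')|\le1$ and $v(x)\ge-x^2$. Finally, $\min\{x^2,\sqrt\eta\}\le\eta^{1/8}x^{3/2}$.

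**Step 2 (the product).** We will choose a small constant $c_0$ and then a large integer $N$, both absolute. Put
$$\delta_j=2^{-\min\{j,J-j\}/16},\qquad\eta_j=(c_0\delta_j)^8,\qquad m_j=2m_{j-1}+\lceil N\delta_j2^j\rceil,\quad m_{-1}=0 .$$
Since $\sum_j\delta_j\le48$, we have $N2^j\le m_j\le50N2^j$. Also $\eta_jm_j\ge c_0^8N2^{j/2}\ge1$. The slow increase of $m_j/2^j$ will pay for the error term in (C.3). Define
$$\Pi(y)=Q_N(y_0)\prod_{j=1}^JF_{m_j,\eta_j}(y_j/2^j).$$
We take $c_*\le c_0^8$, so that $b_j\le\eta_j2^j$. In Steps 3 and 4, assume $|y_j-u|\le b_j$ for all $j$.

**Step 3 (decay away from zero).** For $x\ge0$ let
$$W(x)=\int_0^1\log|1-x^2/s^2|\,ds=(1+x)\log(1+x)+(1-x)\log|1-x|.$$
This function is nonnegative and increasing, $W(1)>1$, and $W(x)\le2x^2$ on $[0,1]$. Moreover $v(x)=2W(x/2)-W(x)$.

Suppose $1\le|u|\le c_1D$, where $c_1$ is a small constant. Put $x_j=|u|/2^j$ and choose $\ell$ with $1\le x_\ell<2$. Summation by parts gives
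$$\sum_{j=0}^Jm_jv(x_j)=2m_JW(x_{J+1})-\sum_{j=0}^J(m_j-2m_{j-1})W(x_j)\le\frac{50Nu^2}D-\frac{N\delta_\ell|u|}2 .$$
Since $\delta_\ell\ge(|u|/2D)^{1/16}$, the first term on the right is at most $N\delta_\ell|u|/8$ for small $c_1$. Since $\delta_j\le2^{|j-\ell|/16}\delta_\ell$, the error terms in (C.3) sum to at most
$$Cc_0N|u|\sum_j\delta_j2^{-|j-\ell|/2}\le C'c_0N\delta_\ell|u| .$$
This is at most $N\delta_\ell|u|/8$ for small $c_0$. Using $\delta_\ell\ge|u|^{-1/16}$, we obtain
$$|\Pi(y)|\le\exp(-N\sqrt{|u|}/4)\qquad(1\le|u|\le c_1D). \tag{C.4}$$

**Step 4 (stability near zero).** Let $|u|\le1$. By (C.2), every factor with $j\ge1$ lies in $[0,1]$.

If $|u|\le c_0^4/10$, then $|y_j|/2^j\le\sqrt{\eta_j}/5$ for every $j\ge1$. The product of these factors is then at least $1-\sum_j\exp(-c_0^8N2^{j/2})\ge1-Ce^{-cN}$. If $|u|>c_0^4/10$, then $0\le Q_N(u)\le e^{-Nu^2/4}\le e^{-cN}$.

Choose $c_*\le c_1/4$, depending on $N$, so small that $|Q_N(y_0)-Q_N(u)|\le e^{-N}$. In both cases,
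$$|\Pi(y)-Q_N(u)|\le Ce^{-cN}. \tag{C.5}$$

Let $I_N=\int_{-1}^1Q_N\ge N^{-1/2}$, and let $p=Q_N\mathbf 1_{[-1,1]}/I_N$, a probability density. For a large absolute $N$, (C.4) and (C.5) give
$$|\Pi(y)/I_N-p(u)|\le\tfrac1{200}(1+|u|)^{-4}\qquad(|u|\le c_1D). \tag{C.6}$$

**Step 5 (convolution).** Put $H=c_1D/2$ and
$$\Phi(y)=I_N^{-1}\int_0^Hz^2\,\Pi(y_0+z,\dots,y_J+z)\,dz .$$
For large $J$, $|u|\le c_*D$ implies $|u|\le H-1$. Apply (C.6) at $u+z$. The main term is $\int(u-s)_-^2\,p(s)\,ds$. It differs from $u_-^2$ by at most $2u_-+1\le0.01u_-^2+101$. For $z\ge0$ we have $z^2\le2(u+z)^2+2u_-^2$, so the error term is at most $0.01(1+u_-^2)$. This proves (a).

The degree in $y_j$ is at most $3m_j\le C2^j$. Since $(R_j+H)/2^j\le2\cdot8^{J-j}$,
$$\Phi^+(R)\le CD^3\prod_j\exp\big(C2^j(1+J-j)\big)\le e^{C_*D}.$$
This proves (b). ∎

### C.2 The verifier

Write $U=\sum_{i>k}g_i^2$ and $V=\sum_{i\le k}(g_i)_-^2$. Accept instances have $U,V\le1$, and reject instances have $U\ge2$ or $V\ge2$. It suffices to test each quantity, $\le1$ against $\ge2$, with error at most $0.1$.

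**Step 1 (free coordinates).** Suppose $k<n$. Draw the pair of an $(S,t)$-probe with $S=\{k+1,\dots,n\}$ and $t=0.01/\sqrt{|S|}$. Its logit divided by $\alpha t$ is $\zeta+\zeta'$, where
$$\zeta=\langle g,\mathbf 1_A-\mathbf 1_{A'}\rangle,\qquad\zeta'=\big(h(t\mathbf 1_A)-h(t\mathbf 1_{A'})\big)/t,\qquad h=f-\langle g,\cdot\rangle .$$
The Efron–Stein inequality and Lemma A.2(a) give $\mathbb E\zeta'^2\le\frac12\sum_i(t+\rho_i)^2\le3\cdot10^{-4}$. Also $\mathbb E\zeta^2=U/2$ and $\mathbb E\zeta^4\le3(U/2)^2$. If $U\ge2$, scaling $\zeta$ down to unit variance shows that $\mathbb E[\zeta]_{10}^2\ge0.97$.

Hence the root mean square of $[\zeta+\zeta']_{10}$ is at most $0.73$ if $U\le1$, and at least $0.96$ if $U\ge2$. A constant number of pairs, each read $O(n/\alpha^2)$ times, decides by Lemma A.1(a).

**Step 2 (removing large multipliers).** For bounded $k$, test $V$ by estimating each $[g_i]_2$ with Lemma A.1(b). Assume from now on that $k$ is large. Below, "with high probability" means with probability $1-o(1)$ as $k\to\infty$, uniformly in all other parameters.

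Estimate every $[g_i]_6$, $i\le k$, within $1$, with high probability. This costs $O(k\log k/\alpha^2)$. If an estimate is below $-3$, then $V>4$ and we reject. Otherwise freeze at $0$ the free coordinates and those with estimate above $3$. This composes $f$ with a coordinate projection, which preserves smoothness and $V$. We may therefore assume $|g_i|\le4$ for all $i$.

**Step 3 (parameters).** Let $D=2^J$ be the largest power of two with $e^{C_*D}\le k^{1/32}$, so that $D\asymp\log k$. Put
$$\tau=\frac{0.01}{\sqrt k},\qquad u_i=\frac{g_i}\tau,\qquad\Lambda=\log^3k,\qquad T_0=\frac1{\alpha^2\tau^4D^3}\asymp\frac{k^2}{\alpha^2\log^3k}.$$
Split $u_-^2=\varphi_1(u)+\varphi_2(u)$, where $\varphi_1(u)=\min\{u_-^2,\Lambda^2\}$. Then $V=V_1+V_2$ with $V_l=\tau^2\sum_i\varphi_l(u_i)$.

**Step 4 (large violations).** Average $Z_i/\tau$ over $\lceil T_0\rceil$ independent $([k],\tau/10)$-probes. Call the result $\hat u_i$ and its mean $u_i'$. By Lemma A.2,
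$$|(u_i')_--(u_i)_-|\le10^{-5}(u_i)_-+|e_i|/\tau,\qquad\sum_ie_i^2\le6\cdot10^{-6}.$$
The inequality $|x'^2-x^2|\le0.01x^2+101(x'-x)^2$ then gives
$$\tau^2\sum_i|(u_i')_-^2-(u_i)_-^2|\le0.011V+0.002 .$$
This also bounds $\tau^2\sum_i|\varphi_2(u_i')-\varphi_2(u_i)|$.

By Hoeffding's inequality, $\max_i|\hat u_i-u_i'|=O(D^{3/2}\sqrt{\log k})=o(\Lambda)$ with high probability. Such a perturbation changes $\varphi_2$ only if $(u_i')_-\ge\Lambda/2$, and then by $o((u_i')_-^2)$. Thus $\hat V_2=\tau^2\sum_i\varphi_2(\hat u_i)$ satisfies
$$|\hat V_2-V_2|\le0.02V+0.01. \tag{C.7}$$

**Step 5 (sampling and localization).** Draw a uniform subset $S\subset[k]$ of size $s=\lceil k^{1/4}\rceil$. We will probe it at the steps $t_j=\tau b_j/3$, $0\le j\le J$, and $t'=c_*\tau D/4000$.

By Lemma A.2(d), with high probability $\rho_i\le t$ for all $i\in S$ and all these steps $t$. By part (c), the mean of $Z_i/\tau$ is then within $k^{-1/2}|u_i|+2t/\tau$ of $u_i$. Since $0\le\varphi_1\le\Lambda^2$, Chebyshev's inequality also gives, with high probability,
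$$\frac1s\sum_{i\in S}\varphi_1(u_i)=\frac1k\sum_{i\le k}\varphi_1(u_i)+o(1). \tag{C.8}$$

Average $Z_i/\tau$ over $\lceil C_1T_0\rceil$ independent $(S,t')$-probes to obtain $\tilde u_i$. With high probability the largest fluctuation is $O(\sqrt{D\log k/C_1})$. For a large constant $C_1$,
$$|\tilde u_i-u_i|\le k^{-1/2}|u_i|+c_*D/1000\qquad(i\in S).$$
Let $S_0=\{i\in S:|\tilde u_i|\le c_*D/2\}$. On $S_0$ we have $|u_i|\le c_*D$ and $\varphi_1(u_i)=(u_i)_-^2$. On $S\setminus S_0$ we have $|\tilde u_i-u_i|\le0.004|u_i|$, so $\varphi_1(\tilde u_i)$ is within $1\%$ of $\varphi_1(u_i)$. Condition on all data so far.

**Step 6 (small violations).** For each $j$, run $\lceil C_*2^j\rceil$ fresh batches of $(S,t_j)$-probes. Each batch has size $N_*=\lceil C_2T_0/D\rceil$, so the total cost is $O(T_0)$. Let $Y_{ijb}$ be the average of $Z_i/\tau$ in batch $b$ at level $j$, and let $\theta_{ij}$ be its mean.

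For $i\in S_0$, Step 5 and $b_j\ge c_*$ give $|\theta_{ij}-u_i|\le b_j$. In particular $|\theta_{ij}|\le D/2$. Since $b_j^2\ge c_*^2D^28^{-(J-j)}$,
$$\mathbb EY_{ijb}^2\le\frac{D^2}4+\frac{144D^4}{C_2b_j^2}\le R_j^2$$
for a large constant $C_2$.

Form $\hat\Phi_i$ from $\Phi$ by replacing each power $y_j^l$ with $\prod_{b\le l}Y_{ijb}$. Independence of the batches and Lemma 3.2 give
$$|\mathbb E\hat\Phi_i-\varphi_1(u_i)|\le0.02\,\varphi_1(u_i)+102,\qquad\mathbb E\hat\Phi_i^2\le\Phi^+(R)^2\le k^{1/16}.$$

Different coordinates share queries, but Lemma A.2(b) gives $\mathbb EY_{ijb}Y_{i'jb}=(1-1/N_*)\theta_{ij}\theta_{i'j}$ for $i\ne i'$. Two monomials that share $l$ batches therefore have covariance equal to the product of their means times $(1-1/N_*)^l-1$. As $l\le CD$ and $N_*\ge k$,
$$|\operatorname{Cov}(\hat\Phi_i,\hat\Phi_{i'})|\le CD\,k^{1/16}/k .$$
The variance of $s^{-1}\sum_{S_0}\hat\Phi_i$ is thus at most $k^{1/16}(1/s+CD/k)=o(1)$.

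**Step 7 (decision).** Put
$$\hat V_1=\frac{\tau^2k}s\Big(\sum_{i\in S_0}\hat\Phi_i+\sum_{i\in S\setminus S_0}\varphi_1(\tilde u_i)\Big).$$
Since $\tau^2k=10^{-4}$, Steps 5 and 6, including (C.8), give $|\hat V_1-V_1|\le0.02V+0.02$ with high probability. By (C.7), $\hat V_1+\hat V_2$ is within $0.04V+0.03$ of $V$. Reject if it exceeds $3/2$. The total cost is $O((n+k\log k)/\alpha^2+T_0)$, which completes the proof of Theorem 3.1. ∎

## D Proof of Theorem 4.1

We work in the span of $K$ and project gradients onto it. For a convex body $E$, write $|v|_E=\max_{y,y'\in E}\langle v,y-y'\rangle$. Let $Z$ be a standard Gaussian vector.

**Fact D.1** (Bizeul & Klartag, 2025, Corollary 1.7, in Gaussian form). *Every convex body $E\subset\mathbb R^m$ has an interior point $z$ and an invertible matrix $A$ such that, if $\Gamma$ is the gauge of $E-z$,*
$$\mathbb E\,\Gamma(AZ)\le1,\qquad\mathbb E\,|A^{-\top}Z|_E\le Cm\log^3(m+2).$$

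A gauge is a maximum of linear forms, one of them zero, and $\mathbb E\langle v,Z\rangle_+=\|v\|/\sqrt{2\pi}$. Its Lipschitz constant is therefore at most $\sqrt{2\pi}$ times its Gaussian mean. By Gaussian concentration, the $L^4$ norms of both variables in Fact D.1 are at most a constant times their means. Likewise $\mathbb P(\Gamma(AZ)>1/s)\le e^{-c/s^2}$ for $s\le1/2$.

**Step 1 (rescaling).** Put $\kappa=10^{-5}$, $\gamma=\kappa\alpha$, $F(y)=\alpha f(\kappa y)$ and $h=\nabla F(0)=\gamma g$. Comparisons of $F$ on $K$ are feasible. We must distinguish $\min_K\langle h,\cdot\rangle\ge-\gamma$ from $\min_K\langle h,\cdot\rangle\le-2\gamma$.

The remainder $F-\langle h,\cdot\rangle$ is $\kappa\gamma$-Lipschitz on the unit ball. For the analysis, redefine $F$ outside the ball so that this holds everywhere.

**Step 2 (one estimate).** Suppose $E\subset K$ is a convex body, $|h|_E\le\omega$ and $\omega\ge\gamma/10$. Take $z,A$ from Fact D.1, and let $M=Cn\log^3(n+2)$ bound the second expectation there. Put $s=c'\min\{1,1/\omega\}/\sqrt{\log(n+2)}$.

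If $z+sAZ\in E$, compare it with $z$ to obtain $\xi$. Otherwise set $\xi=0$. Return $Y=(2/s)\,\xi A^{-\top}Z$.

The logit $\Delta=F(z+sAZ)-F(z)$ satisfies $|\Delta|\le2\omega s\,\Gamma(AZ)$. Gaussian integration by parts gives
$$\frac2s\,\mathbb E\big[\tanh(\Delta/2)A^{-\top}Z\big]=\mathbb E\big[\operatorname{sech}^2(\Delta/2)\,\nabla F(z+sAZ)\big].$$
In the norm $|\cdot|_E$, this is within $\omega\,\mathbb E\Delta^2/4+2\kappa\gamma\le C\omega^3s^2+\omega/1000$ of $h$. By Hölder's inequality, the omitted event $z+sAZ\notin E$ contributes at most $C\omega Me^{-c/s^2}$. For a small constant $c'$, it follows that $|\mathbb EY-h|_E\le\omega/100$.

By symmetrization and the contraction principle, an average of $N$ copies of $Y$ deviates from its mean by at most $4M/(s\sqrt N)$ in expectation. With $N=\lceil CM^2/(s\omega)^2\rceil$, it is within $\omega/24$ of $h$ with probability at least $0.9$.

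Repeat $O(\log(1/\delta))$ times, and select an estimate within $\omega/12$ of more than half of the estimates. With probability at least $1-\delta$, the result $\hat h$ satisfies $|\hat h-h|_E\le\omega/8$. The cost is at most
$$Cn^2\log^7(n+2)\,(1+\omega^{-2})\log(1/\delta).$$

**Step 3 (cutting).** Replace $E$ by $E'=\{y\in E:\langle\hat h,y\rangle\le\min_E\langle\hat h,\cdot\rangle+\omega/4\}$. This body has nonempty interior and contains every minimizer of $\langle h,\cdot\rangle$ on $E$. It satisfies $|h|_{E'}\le\omega/4+\omega/8\le\omega/2$.

Start from $E=K$, where $|h|_K\le2\gamma G$. Apply the cut with $\omega=2^j\gamma/10$ and $\delta=1/(20j^2)$, for $j=\lceil\log_2(20G)\rceil,\dots,1$. The costs sum to the stated bound, and the failure probabilities sum to less than $0.1$.

Any point $y$ of the final body minimizes $\langle h,\cdot\rangle$ on $K$ within $\gamma/10$. Hence $F(y)-F(0)\ge-1.1\gamma$ on accept instances, and $F(y)-F(0)\le-1.8\gamma$ on reject instances. Lemma A.1(a) decides with $O(\alpha^{-2})$ more comparisons. ∎

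## E Proof of Theorem 5.1

**Step 1 (polyhedral cones).** Let unit vectors $y_1,\dots,y_N$ generate $X$. By Carathéodory's theorem, there is $B\ge1$ such that every $y\in K$ equals $\sum\lambda_iy_i$ with $\lambda\ge0$ and $\sum\lambda_i\le B$. Put $q_i=[\langle g,y_i\rangle]_{4B}$ and
$$\tilde\chi=\max\Big\{-\sum\lambda_iq_i:\ \lambda\ge0,\ \sum\lambda_i\le B,\ \Big\|\sum\lambda_iy_i\Big\|\le1\Big\}.$$

Consider a reject instance. If some $q_i=-4B$, then $\tilde\chi\ge4$. Otherwise $q_i\le\langle g,y_i\rangle$ for all $i$, so $\tilde\chi\ge\chi(g)\ge2$.

On an accept instance, all $q_i\ge-1$. An admissible $\lambda$ with nonnegative objective therefore puts weight at most $1/4$ on the indices with $q_i=4B$. Dropping them increases the objective and leaves a point of $X$ of norm at most $5/4$. Hence $\tilde\chi\le5/4$.

Estimating every $q_i$ within $1/(4B)$, by Lemma A.1(b), separates the two cases with a fixed budget.

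**Step 2 (normals in general position).** Suppose $X$ is not polyhedral. Let $X^*=\{\nu:\langle\nu,x\rangle\ge0\text{ for all }x\in X\}$, and let $\mathcal V$ be its span, of dimension $m$.

The boundary of $X^*$ in $\mathcal V$ is not covered by finitely many linear hyperplanes of $\mathcal V$. If it were, every open cell of that arrangement would lie inside or outside $X^*$. Then $X^*$ would be a convex finite union of polyhedral cones, so $X^*$ and $X$ would be polyhedral.

For every $N$ we can therefore choose, one at a time, boundary points $\nu_1,\dots,\nu_N$ of which any $m$ are linearly independent. A supporting hyperplane at $\nu_j$ provides a unit vector $y_j\in\mathcal V\cap X$ with $\langle\nu_j,y_j\rangle=0$. The linear objective with gradient $M\nu_j$ has $\chi=0$. The one with gradient $M\nu_j-2y_j$ has $\chi\ge2$.

**Step 3 (finite trees fail).** Fix the seed of a verifier with budget $T$. Its decision tree has fewer than $2^T$ query nodes. Let $u$ be the difference of the two points queried at a node.

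If $u\perp\mathcal V$, both objectives give a fair coin. Otherwise $u$ is orthogonal to at most $m-1$ of the $\nu_j$. For every other $j$, the two answer probabilities have the same limit, $0$ or $1$, as $M\to\infty$.

Average over $j$ and the seed, and use bounded convergence. The difference of acceptance probabilities has upper limit at most $m2^T/N$. For large $N$ this is below $1/3$, contradicting correctness.

**Step 4 (the circular cone).** Take $\nu=(\cos\theta,\sin\theta,1)/\sqrt2$ and $y=(-\cos\theta,-\sin\theta,1)/\sqrt2$, with $\theta$ uniform, and put $M=G-2$. For every $u\neq0$, the arcsine law gives
$$\mathbb P_\theta\big(|\langle\nu,u\rangle|\le M^{-1/2}\|u\|\big)\le CM^{-1/4}.$$
Outside this event, the logits under $M\nu$ and $M\nu-2y$ have ratio $1+O(M^{-1/2})$. Since $z\sigma'(z)$ is bounded, the answer probabilities differ by $O(M^{-1/2})$.

A union bound over the tree and a coupling along the realized path give $1/3\le C2^TM^{-1/4}+CTM^{-1/2}$. Hence $T\ge c\log G$. ∎
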